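# CONSERVATISM OF SET MEMBERSHIP BOUNDS IN SAFE CONTROL OF NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Set Membership identification turns data, a Lipschitz bound $\gamma$ and a noise bound $\varepsilon$ into upper and lower bounds on the unknown dynamics. A robust design based on these bounds ignores that the plant is one fixed function, which could be learned during operation. We determine what this costs when constraints must hold at all times and $(\gamma,\varepsilon)$ is consistent with the data. If the state is measured, a static design on the bounds succeeds whenever any deterministic adaptive controller is safe under the priors $((3+2\sqrt2)\gamma,(1+\sqrt2)\varepsilon)$. This holds for all data, constraints and dimensions, and in this generality $3+2\sqrt2$ is best possible. For $\gamma\ge1$, $\varepsilon>0$, box constraints, standard norms and no more inputs than states, the design takes polynomial time, with an arbitrarily small further loss. For scalar regressions of fixed order, with separate input and output constraints and at most one more input lag than output lags, the factor grows at most linearly with the ratio between the width of the bounds and $\varepsilon$. Linear growth occurs already with one past output and one past input. In that case, deciding whether a safe controller exists is PSPACE-hard, even up to any constant factor in the priors.

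**Keywords:** Set Membership Identification, Robust Control, Adaptive Control, Data Informativity, Computational Complexity.

## 1. INTRODUCTION

Consider a plant with measured state,

$$x_{t+1}=f^o(w_t),\qquad w_t=(x_t,u_t),\qquad x_t\in\mathbb R^d,\ u_t\in\mathbb R^m, \tag{M}$$

or a scalar regression with lagged variables,

$$y_{t+1}=f^o(w_t),\qquad w_t=(y_t,\dots,y_{t-\tau_y},u_t,\dots,u_{t-\tau_u}). \tag{L}$$

The function $f^o$ is unknown, and the available information consists of finitely many noisy samples and a bound on its slope. Milanese and Novara (2002, 2004) derived from this information explicit bounds $\underline f\le f^o\le\overline f$, and proposed the model set between them as a basis for robust control. Designs based on such Lipschitz bounds are now common in predictive control (Canale *et al.* 2014, Manzano *et al.* 2020) and in formal synthesis (Sadraddini and Belta 2018). See (Samari *et al.* 2026) for a survey of the latter area.

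The bounds are optimal at each single regressor, but this does not make them optimal for control. A design based on them must withstand a plant that switches between $\underline f$ and $\overline f$ at will, and it learns nothing in operation. When it fails, one cannot tell whether the data or the design is at fault.

For linear systems, the theory of data informativity gives necessary and sufficient conditions for control from data (van Waarde *et al.* 2020). For unstructured perturbations with memory, it is classical that nonlinear time-varying controllers may offer no advantage (Poolla and Ting 1987). A static unknown function is different, because learning does help. Xie and Guo (2000) proved that $y_{t+1}=f(y_t)+u_t$, with bounded disturbances, can be stabilized for all $\gamma$-Lipschitz $f$ exactly when $\gamma<3/2+\sqrt2$. Ho (2026) found the exact value of a scalar adaptive problem with parametric uncertainty. With a batch of data and a Lipschitz prior, exact min-max problems are NP-hard (Fonteneau *et al.* 2013). We know of no earlier converse that compares a design on the bounds with all adaptive controllers, for general data and constraints.

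This paper gives such converses for safety, that is, for satisfying constraints at all times.

- For plant (M), the loss is at most a factor $3+2\sqrt2$ in the Lipschitz bound and $1+\sqrt2$ in the noise bound (Theorem 3). No stability, excitation or convexity is assumed. No smaller Lipschitz factor holds for all such plants (Theorem 6).
- For plant (M), essentially the same factors are achieved in polynomial time, if $\gamma\ge1$, $\varepsilon>0$, $m\le d$, the constraints are boxes and the norm is $\ell_1$, $\ell_2$ or $\ell_\infty$ (Theorem 4).
- For plant (L) of fixed order, with $\tau_u\le\tau_y+1$ and separate input and output constraints, the loss grows at most linearly with the ratio between the width of the bounds and the noise bound (Theorem 5). Linear growth occurs for $\tau_y=\tau_u=1$. There, no polynomial-time test has a constant loss unless P = PSPACE (Theorem 7).

## 2. PROBLEM FORMULATION

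In both plants $w_t\in\mathbb R^n$ and $f^o:\mathbb R^n\to\mathbb R^d$. For (L) we have $d=1$, and the state $x_t$ is $w_t$ with $u_t$ removed. We write $\|\cdot\|$ for an $\ell_p$ norm on regressors, $1\le p\le\infty$, and $|\cdot|$ for the maximum norm. The data are

$$z^k=f^o(w^k)+e^k,\qquad k=1,\dots,N.$$

**Assumptions on $f^o$:** $|f^o(w)-f^o(w')|\le\gamma\|w-w'\|$ for all $w,w'$.

**Assumptions on noise:** $|e^k|\le\varepsilon$ for all $k$. ■

For $p=2$, each component of $f^o$ lies in the Lipschitz version of the class of Milanese and Novara (2002). As in their bounds, an error of norm $\delta$ in the recorded regressors is covered by adding $\gamma\delta$ to $\varepsilon$.

**Definition 1.** *Feasible Systems Set*

$$FSS(\gamma,\varepsilon)\doteq\{f:\ f\text{ is }\gamma\text{-Lipschitz},\ |f(w^k)-z^k|\le\varepsilon\ \ \forall k\}.$$

The pair $(\gamma,\varepsilon)$ is *validated* if this set is nonempty. ■

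The following fact is standard (McShane 1934, Milanese and Novara 2002).

**Lemma 1.** Given finitely many triples $(w_i,v_i,\varepsilon_i)$ with $\varepsilon_i\ge0$, a $\gamma$-Lipschitz $f$ with $|f(w_i)-v_i|\le\varepsilon_i$ for all $i$ exists if and only if

$$|v_i-v_j|\le\varepsilon_i+\varepsilon_j+\gamma\|w_i-w_j\|\qquad\forall i,j.$$

**Proof.** Necessity is the triangle inequality. For sufficiency, take $f(w)=\min_i(v_i+\varepsilon_i+\gamma\|w-w_i\|)$ in each component. ■

For $c\ge1$, put

$$r_k(w)\doteq\varepsilon+\gamma\|w-w^k\|,\qquad F_c(w)\doteq\{v:\ |v-z^k|\le c\,r_k(w)\ \ \forall k\},$$

and let $F\doteq F_1$. The set $F(w)$ is the box between the optimal bounds

$$\underline f(w)=\max_k\,(z^k-r_k(w)),\qquad \overline f(w)=\min_k\,(z^k+r_k(w)),$$

taken componentwise. For validated priors, Lemma 1 gives $F(w)=\{f(w):f\in FSS(\gamma,\varepsilon)\}$. The box $F_c(w)$ plays the same role for $(c\gamma,c\varepsilon)$.

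Fix an initial state $x_0$ and a set $S\subseteq\mathbb R^n$ of admissible regressors. A *controller* is any sequence of deterministic maps $u_t=\pi_t(x_0,\dots,x_t)$. It may depend on the data and has no limit on memory or computation. It is *static* if $u_t=\kappa(x_t)$.

**Definition 2.** *Tolerable and certified priors*

i) $(\gamma,\varepsilon)$ is *tolerable* if some controller gives $w_t\in S$ for all $t\ge0$ and all plants in $FSS(\gamma,\varepsilon)$.

ii) $(\gamma,\varepsilon)$ is *certified* if some static controller gives $w_t\in S$ for all $t\ge0$ when, at every step, $f^o(w_t)$ is replaced by an arbitrary element of $F(w_t)$. Such a controller is called *safe for the bounds*. ■

Tolerability describes what the data make possible, and certification describes what the bounds deliver. Certified priors are tolerable.

**Problem:** Find how much larger than $(\gamma,\varepsilon)$ a tolerable pair must be in order to guarantee that $(\gamma,\varepsilon)$ is certified. ■

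We use the usual backward construction for safety problems (Bertsekas 1972). A state $x$ has *rank at most* $\alpha$ if, for every $u$ with $(x,u)\in S$, some $v\in F(x,u)$ leads to a state of rank less than $\alpha$. Its *rank* is the least such $\alpha$, if one exists. States with no admissible input have rank $0$.

We let $\alpha$ range over the ordinals, so that no compactness is needed. Every nonempty set of ranks has a least element, and ranks cannot decrease forever.

**Lemma 2.** A validated pair $(\gamma,\varepsilon)$ is certified if and only if $x_0$ has no rank.

**Proof.** An unranked state $x$ has an admissible input all of whose successors are unranked. Otherwise we could select a ranked successor for each admissible input, and an ordinal above all their ranks would bound the rank of $x$. Let $\kappa(x)$ be such an input. If $x_0$ is unranked, $\kappa$ is safe for the bounds.

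If $x_0$ is ranked, the rank can be lowered at every admissible step. Hence only finitely many steps can be admissible. ■

## 3. CONVERSE THEOREM AND DESIGN FOR MEASURED STATE

The first result shows that a plant switching freely within the bounds can be replaced by a single Lipschitz function. Its trajectory takes a shortcut wherever it would otherwise return close to an earlier regressor. Shortcuts at close returns are familiar from closing lemmas (Pugh 1967). Here they must be taken before the controller reveals its future inputs, and the ranks make this possible.

**Theorem 3.** Consider plant (M), with arbitrary data, $S$ and $x_0$. Let $(\gamma,\varepsilon)$ be validated and let $c>1$. If

$$\left(\frac{c(c+1)}{c-1}\,\gamma,\ c\,\varepsilon\right)$$

is tolerable, then $(\gamma,\varepsilon)$ is certified. The first factor is smallest for $c=1+\sqrt2$, where it equals $3+2\sqrt2$.

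**Proof.** Put $\Gamma=\gamma c(c+1)/(c-1)$. Suppose that $(\gamma,\varepsilon)$ is not certified, so that $x_0$ is ranked. Fix any controller. We construct a plant in $FSS(\Gamma,c\varepsilon)$ on which it fails.

Given ranked states $x_0,\dots,x_t$, let $u_t$ be the controller's input. If $w_t\notin S$, stop. Otherwise choose

$$x_{t+1}=\text{a point of least rank in }F_c(w_t). \tag{1}$$

The box $F(w_t)\subseteq F_c(w_t)$ contains a point of lower rank than $x_t$. Hence (1) is well defined and the ranks strictly decrease. The construction stops at a finite time $T$ with $w_T\notin S$.

Let $s<t<T$. Take $v\in F(w_t)$ of lower rank than $x_t$. Its rank is also lower than that of $x_{s+1}$, so (1) implies $v\notin F_c(w_s)$. Thus, for some $k$,

$$c\,r_k(w_s)<|v-z^k|\le r_k(w_t).$$

Write $A=r_k(w_s)$ and $B=r_k(w_t)$. From $cA\le B$ we get $A+B\le\frac{c+1}{c-1}(B-A)$. Moreover $B-A\le\gamma\|w_t-w_s\|$. Comparing both successors with $z^k$ gives

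$$|x_{t+1}-x_{s+1}|\le c(A+B)\le\Gamma\|w_t-w_s\|. \tag{2}$$

For every $t<T$ and every $k$, (1) also gives

$$|x_{t+1}-z^k|\le c\varepsilon+\Gamma\|w_t-w^k\|. \tag{3}$$

Apply Lemma 1, with constant $\Gamma$, to the triples $(w^k,z^k,c\varepsilon)$ and $(w_t,x_{t+1},0)$, $t<T$. Its conditions follow from validation, (2) and (3). We obtain $f\in FSS(\Gamma,c\varepsilon)$ with $f(w_t)=x_{t+1}$ for $t<T$. On this plant the controller generates the constructed trajectory, which leaves $S$. ■

Taking $S$ to be a sublevel set of a cost gives a statement about performance. Any bound on the peak cost that an adaptive controller guarantees under the enlarged priors is guaranteed, under the original priors, by a static design on the bounds.

For constraints $S=X\times U$, a design on the bounds can also absorb measurement errors of norm at most $\delta$ after time $0$. It suffices to compute $F$ with $\varepsilon+(1+\gamma)\delta$ in place of $\varepsilon$. Both the true and the measured next state then lie in the box evaluated at the measured regressor.

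We now turn to computation. The next proof places a finite abstraction between two nested model sets, as in (Liu 2017), on a grid refined near the data in the manner of Whitney (1934).

**Theorem 4.** Consider plant (M) with $m\le d$ and $p\in\{1,2,\infty\}$. Let $S=X\times U$, where $X$ and $U$ are closed boxes with sides at most $\ell$. Let $(\gamma,\varepsilon)$ be validated, with $\gamma\ge1$ and $\varepsilon>0$, and put $\Lambda=\lceil\log_2(2+\gamma\ell/\varepsilon)\rceil$. For each $\eta\in(0,1]$ there is an algorithm that either

i) returns a static controller that is safe for the bounds, or

ii) correctly reports that $\big((1+\eta)(3+2\sqrt2)\gamma,\ (1+\eta)(1+\sqrt2)\varepsilon\big)$ is not tolerable.

The number of arithmetic operations, square roots and comparisons is polynomial in $N$, $d$ and $\Lambda$, with degree depending only on $\eta$.

**Proof.** *Case $2^d>N+\Lambda+1$.* We show that ii) is correct. Fix a controller and $g\in FSS(\gamma,\varepsilon)$, and put $a_t=2^t\varepsilon$.

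For $t=0,\dots,\Lambda$, consider the cube with center $g(w_t)$ and half-side $a_t$. Any point is at maximum-norm distance less than $a_t$ from at most one of its vertices. We can therefore choose a vertex $x_{t+1}$ at distance at least $a_t$ from $x_0,\dots,x_t$ and from the state parts of $w^1,\dots,w^N$.

The vectors $\Delta_t=x_{t+1}-g(w_t)$ have $|\Delta_t|=a_t$. Hence, for $s<t$,

$$|\Delta_t-\Delta_s|\le3a_{t-1}\le3\|w_t-w_s\|,$$

and $|\Delta_t|\le\varepsilon+3\|w_t-w^k\|$ for all $t$ and $k$. By Lemma 1 there is a $3$-Lipschitz $\Delta$ with $\Delta(w_t)=\Delta_t$ and $|\Delta(w^k)|\le\varepsilon$. The plant $g+\Delta$ belongs to $FSS(4\gamma,2\varepsilon)$. It violates the constraints, because $|x_{\Lambda+1}-x_0|\ge2^\Lambda\varepsilon>\ell$.

*Case $2^d\le N+\Lambda+1$.* Let $D$ be the set of state parts of $w^1,\dots,w^N$. Start from a cube of side $\ell$ containing $X$. Split a cube $P$ into $2^d$ equal closed cubes whenever

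$$\gamma\operatorname{diam}P>\tfrac\eta2\big(\varepsilon+\gamma\operatorname{dist}(P,D)\big),$$

with distances taken in $\ell_p$. The nonempty intersections of the final cubes with $X$ are the state cells. Construct input cells in $U$ in the same way from the recorded inputs.

A split cube of side $s$ has $s>\eta\varepsilon/(2\gamma d)$, so there are $O(\Lambda+\log(d/\eta))$ levels. Such a cube lies within distance $(1+2/\eta)s\,d^{1/p}$ of a point of $D$. An $\ell_p$ ball of radius $\rho d^{1/p}$ lies in an $\ell_1$ ball of radius $\rho d$, whose volume is at most $(2e\rho)^d$. Thus at most $N(2e(1+2/\eta))^d$ cubes are split at each level. Since $2^m\le2^d\le N+\Lambda+1$, the numbers of state and input cells are polynomial as claimed.

For a state cell $P$ and an input cell $Q$, compute the box

$$F(P,Q)=\Big\{v:\ |v-z^k|\le\max_{w\in P\times Q}r_k(w)\ \ \forall k\Big\}.$$

Each maximum is found by taking the farther endpoint in each coordinate. The splitting rule gives $\gamma\operatorname{diam}(P\times Q)\le\eta\,r_k(w)$ for all $k$ and all $w\in P\times Q$. Therefore

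$$F(w)\subseteq F(P,Q)\subseteq F_{1+\eta}(w)\qquad\forall w\in P\times Q. \tag{4}$$

Mark $P$ as lost if, for every $Q$, the box $F(P,Q)$ meets the complement of $X$ or a cell already lost. Repeat until no new cell is marked. This takes polynomial time. Let $W$ be $X$ with the lost cells removed.

Suppose $x_0\in W$. For $x\in W$, take a cell $P$ containing $x$. It is not lost, so $F(P,Q)\subseteq W$ for some $Q$. Apply any input in $Q$. By (4), this controller satisfies i).

Suppose $x_0\notin W$. By (4) and induction on the order of marking, every point outside $W$ is ranked for the boxes $F_{1+\eta}$. Hence $((1+\eta)\gamma,(1+\eta)\varepsilon)$ is not certified, and Theorem 3 gives ii). ■

The dependence on dimension has not disappeared. The first case shows that, under the enlarged priors, every safe controller needs $N\ge2^d-\Lambda-1$ samples. The theorem says that computation adds only a polynomial overhead to the data that are needed anyway.

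## 4. CONVERSE THEOREM FOR LAGGED REGRESSIONS

In plant (L) the unknown function sets only one coordinate of the next state, so the shortcut (1) is not available. We round the outputs instead, and encode information in the rounding that keeps different regressors apart.

Let the constraints be $y_t\in Y$ and $u_t\in U$, so that $S=Y^{\tau_y+1}\times U^{\tau_u+1}$. Call a state *admissible* if its entries satisfy these constraints, and let $x_0$ be admissible. Put

$$r\doteq\sup_{w\in S}\tfrac12\big(\overline f(w)-\underline f(w)\big).$$

**Theorem 5.** Consider plant (L) with these constraints and $\tau_u\le\tau_y+1$. Let $(\gamma,\varepsilon)$ be validated, with $\varepsilon>0$ and $r<\infty$, and put

$$\Gamma=\gamma+6\,(1+\gamma n^{1/p})\left(1+\frac r\varepsilon\right).$$

If $(\Gamma,2\varepsilon)$ is tolerable, then $(\gamma,\varepsilon)$ is certified.

**Proof.** Suppose that $x_0$ is ranked, and fix a controller. Put $h=\varepsilon/(1+\gamma n^{1/p})$. Divide the output axis into the intervals $y_0+[ih,(i+1)h)$ and the input axis into the intervals $[ih,(i+1)h)$, $i\in\mathbb Z$. Their products divide the state space into cells.

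At time $t$, let $\tilde x_t$ have least rank among the admissible ranked states in the cell of $x_t$. Such states exist for $t=0$. If $u_t\notin U$, stop. Otherwise put $\tilde w_t=(\tilde x_t,u_t)\in S$, and take $v_t\in F(\tilde w_t)$ that lowers the rank of $\tilde x_t$.

- If $v_t\notin Y$, set $y_{t+1}=v_t$ and stop.
- If $v_t\in Y$, place $y_{t+1}$ in the interval containing $v_t$. Use the relative position $1/3$ if $\lfloor u_t/h\rfloor$ is even, and $2/3$ if it is odd.

In the second case the successor of $\tilde x_t$ is admissible and lies in the cell of $x_{t+1}$. Thus the ranks of the $\tilde x_t$ strictly decrease. No cell is visited twice, and the construction ends with a violated constraint.

We claim that $\|w_t-w_s\|\ge h/3$ for any two times $s<t$ at which a new output is assigned.

If $s\le\tau_y$, the entry $y_0$ of $w_s$ occupies the same place as the entry $y_{t-s}$ of $w_t$. The first has relative position $0$ and the second $1/3$ or $2/3$, which proves the claim.

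If $s>\tau_y$, all outputs in both regressors have been rounded, and some entry of $x_s$ and $x_t$ lies in different intervals. If this entry is an output, the claim follows. Otherwise it is a pair $u_{s-j},u_{t-j}$ with $1\le j\le\tau_u$. If their interval indices have equal parity, these inputs differ by more than $h$. If the parities differ, then $y_{s-j+1}$ and $y_{t-j+1}$ have different relative positions. These outputs are entries of the regressors because $j-1\le\tau_y$. The claim is proved.

Now $\|w_t-\tilde w_t\|\le hn^{1/p}$ and $|y_{t+1}-v_t|\le h$. The central function $f^c=(\underline f+\overline f)/2$ is $\gamma$-Lipschitz. By the choice of $h$,

$$|y_{t+1}-z^k|\le2\varepsilon+\gamma\|w_t-w^k\|,\qquad|y_{t+1}-f^c(w_t)|\le r+\varepsilon.$$

The second inequality and the claim give

$$|y_{t+1}-y_{s+1}|\le\gamma\|w_t-w_s\|+2(r+\varepsilon)\le\Gamma\|w_t-w_s\|.$$

By Lemma 1, a plant in $FSS(\Gamma,2\varepsilon)$ generates the constructed trajectory. ■

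For $\gamma\ge1$ and bounds of width comparable to the noise, the loss is thus a constant in the maximum norm and $O(\sqrt n)$ in the Euclidean norm.

## 5. EXAMPLES

Two constructions show that the factor $3+2\sqrt2$ and the linear dependence on $r/\varepsilon$ are necessary. The second also gives the hardness result.

### *An extremal system with measured state*

The last step of the next proof uses a second-order recurrence of the kind that produces the constant of Xie and Guo (2000).

**Theorem 6.** Let $1\le K<3+2\sqrt2$ and $1\le p\le\infty$. There are a dimension $d$, a bound $\gamma$, exact data for a plant (M) without inputs, an initial state and a half-space $S$, such that $(\gamma,0)$ is validated and not certified, while $(K\gamma,0)$ is tolerable.

**Proof.** Choose $\eta\in(0,1/4)$ such that $K'\doteq K(1+\eta)/(1-2\eta)<3+2\sqrt2$. Then $\beta\doteq1+2\sqrt{K'}-K'$ is positive. Put $\gamma=1/\eta$ and $a_i=(1+\eta)^i$, and choose $M$ such that

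$$a_{M-1}>(K')^{2+K'/\beta}. \tag{5}$$

Take $2^d\ge M$ and distinct sign vectors $\sigma_0,\dots,\sigma_{M-1}\in\{\pm1\}^d$. Define

$$B_i=\{v:\ |v-\gamma a_i\sigma_i|<a_i\},\qquad\psi(v)=(1+\eta)\max_{i<M}\big(a_i-|v-\gamma a_i\sigma_i|\big)_+ .$$

On $B_i$, each coordinate has the sign given by $\sigma_i$ and modulus greater than $\gamma(1-\eta)a_i$. In particular, the $B_i$ are disjoint.

Let $e_1$ be the first unit vector, $\rho=2K\gamma a_M$ and $o=-2\rho e_1$. Let $R$ be the cube with center $o$ and half-side $\rho$. Set

$$f^o(0)=o,\qquad f^o(o+v)=\psi(v)e_1\quad\text{for }|v|\le\rho.$$

This function is $\gamma$-Lipschitz on $R\cup\{0\}$. Indeed, $\psi$ is $(1+\eta)$-Lipschitz, $R$ is at distance $\rho$ from $0$, and all values differ by at most $3\rho\le\gamma\rho$.

Sample $f^o$ at $0$ and on a finite net of $R$. Take the net so fine that every $f\in FSS(K\gamma,0)$ satisfies $\|f-f^o\|\le\omega\doteq\eta/(2K)$ on $R$. Let $x_0=e_1$, and let $S$ require the first coordinate to be at most $(a_{M-1}+a_M)/2$.

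The bounds allow the transitions

$$a_ie_1\ \to\ o+\gamma a_i\sigma_i\ \to\ a_{i+1}e_1,\qquad i<M.$$

The second is a value of $f^o$. The first meets the condition of the sample at $0$ with equality. It meets those of the samples in $R$ because the values differ by at most $4\rho\le\gamma\rho$ and the regressors by at least $\rho$. Since $a_Me_1\notin S$, the pair $(\gamma,0)$ is not certified.

Now take $f\in FSS(K\gamma,0)$. Put $v_t=x_{2t+1}-o$, $\xi_0=1$ and $\xi_{t+1}=\psi(v_t)$. By induction,

$$\|x_{2t}-\xi_te_1\|\le\omega,\qquad|v_t|\le K\gamma(\xi_t+\omega)\le\rho.$$

The trajectory therefore stays in $S$ if $v_t$ never enters $B_{M-1}$.

Let $t_1<t_2<\dots$ be the times at which $v_t$ enters a set $B_i$ of higher index than all those entered before. Let $b_j$ be the corresponding $a_i$, and put $b_0=1/(1+\eta)$ and $\zeta_j=\xi_{t_j}$. Then $\zeta_j\le(1+\eta)b_{j-1}$. Since the sign vectors are distinct, the Lipschitz condition gives, for $j\ne l$,

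$$(1-\eta)b_j\le K(\zeta_j+\omega),\qquad(1-\eta)(b_j+b_l)\le K(|\zeta_j-\zeta_l|+2\omega).$$

Put $\theta=(1-2\eta)/K$. As $b_j\ge1$ for $j\ge1$, the open intervals with centers $\zeta_j$ and radii $\theta b_j$ are disjoint, and the first $j$ of them lie in $[0,(1+\eta)b_{j-1}+\theta b_j]$. Comparing lengths, with $\Sigma_j=b_1+\dots+b_j$, gives

$$\Sigma_j+\Sigma_{j-1}\le K'b_{j-1}. \tag{6}$$

In particular $b_j\le(K')^j$. For $j\ge2$, let $q_j=\Sigma_j/\Sigma_{j-1}>1$. By (6), $q_2\le K'-1$ and, for $j\ge3$,

$$q_j\le K'-1-K'/q_{j-1}\le q_{j-1}-\beta,$$

where we used $q+K'/q\ge2\sqrt{K'}$. Hence $j\le2+K'/\beta$. By (5), $B_{M-1}$ is never entered. ■

### *A second-order regression*

A gap in the data can act as a memory cell, since a fixed function must give nearly the same value at each visit. An unknown but fixed environment plays a similar role in the PSPACE-hardness of the Canadian traveller problem (Papadimitriou and Yannakakis 1991).

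**Theorem 7.** Consider plants (L) with $\tau_y=\tau_u=1$, $\gamma=8$, $U=[-1,1]$, $Y$ an interval and any fixed $p$.

i) For every integer $\Gamma\ge8$ there is an instance in which $(\gamma,\varepsilon)$ is validated and not certified, $(\Gamma,2\varepsilon)$ is tolerable, and $r/\varepsilon\le20000\,\Gamma$.

ii) For every integer $K\ge1$, it is PSPACE-hard to distinguish validated instances in which $(K\gamma,K\varepsilon)$ is tolerable from those in which $(\gamma,\varepsilon)$ is not tolerable.

**Proof.** Take a quantified Boolean formula in prenex conjunctive normal form, with variables $s_1,\dots,s_J\in\{\pm1\}$ quantified in this order. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973). For an integer $\Gamma\ge8$, we construct exact samples of a $7$-Lipschitz function, of size polynomial in $\Gamma$ and in the formula, with two properties:

(a) if the formula is true, $(8,0)$ is not tolerable;

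(b) if the formula is false, $(\Gamma,1/16)$ is tolerable.

*Construction.* List $M\ge1$ tests, numbered from $0$: first one for each universal variable, in order, and then one for each clause. Put

$$H=4\Gamma(2M+5),\qquad L=20H(\Gamma+J).$$

Let the addresses $h_1,\dots,h_J$ be $4H$ times the numbers $1,\dots,J$, arranged as $1,3,5,\dots,6,4,2$. With $h_{J+1}=h_1$, we have $|h_{j+1}-h_j|\le8H$.

Put $a_s(v)=\min\{1,(sv-H/4)_+\}$. Define the gate $g_{ij}(v,u)\in[0,1]$ of test $i$ at address $j$ as follows.

- If test $i$ belongs to the universal variable $j$, then $g_{ij}=\max_{s=\pm1}\min\{a_s(v),1+su\}$. Its gates at the other addresses are zero.
- If test $i$ belongs to a clause, $g_{ij}$ is the maximum of $a_s(v)$ over the values $s$ of variable $j$ that make a literal of the clause true. It is zero if there are none.

Let $\sigma(c)$ equal $i$ on $[i-\frac14,i+\frac14]$, for $i=0,\dots,M$, and interpolate linearly between these intervals. For $c\in[-\frac14,M+\frac14]$, the counter update is

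$$\psi_j(c,v,u)=\sigma(c)+\max_{i<M}\min\{(1-4|c-i|)_+,\ g_{ij}(v,u)\}.$$

It takes values in $[0,M]$ and is $6$-Lipschitz in the maximum norm.

With $I=[-L/4,L/4]$ and both inputs in $U$, define $f^o$ on three regions:

| Region | $y_t$ | $y_{t-1}$ | $f^o$ |
|---|---|---|---|
| Query | in $L+I$ | in $I$ | $-L$ |
| Update | $-L+v$, $v\in I$ | $L+h_j+c$, $c\in[-\frac14,M+\frac14]$ | $h_{j+1}+\psi_j(c,v,u_{t-1})$ |
| Copy | in $I$ | in $-L+I$ | $L+y_t$ |

Different regions are at least $L/2$ apart, and their values differ by at most $9L/4$. Update points with addresses $j\ne l$ are at least $\frac34|h_j-h_l|$ apart, and their values differ by at most

$$|h_j-h_l|+16H+M\le\tfrac{21}4|h_j-h_l|.$$

So $f^o$ is $7$-Lipschitz in the maximum norm, and hence in $\ell_p$. Extend it to $\mathbb R^4$ with the same constant (McShane 1934).

Let $\rho_j(w)=\max\{|y_t-L-h_j|,|y_{t-1}-h_j|\}$, and call $\{\rho_j<H\}$ *gap $j$*. Sample $f^o$ at all points of the three regions that lie outside the gaps, have inputs $\pm1$, and have outputs in $\mu\mathbb Z$, where $\mu=1/(16(\Gamma+7))$. These rational samples can be listed in polynomial time. Finally, set

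$$y_0=L+h_1,\qquad y_{-1}=h_1,\qquad u_{-1}=1,\qquad Y=[-5L/4,\ L+4HJ+M-\tfrac12].$$

The intended motion repeats the steps query, update and copy, and visits the gaps in cyclic rounds. When a query produces the output $-L+v$, we call $v$ its *answer*.

*Proof of (a).* For every assignment $s$, the function

$$f_s=f^o+\sum_js_j\min\{H/2,(H-\rho_j)_+\}$$

belongs to $FSS(8,0)$, because the gaps are at least $2H$ apart and contain no samples. It answers $s_jH/2$ to every query at gap $j$.

Fix a controller, which we may assume uses inputs in $U$. The trajectory up to the first query at gap $j$ does not depend on $s_j,\dots,s_J$, so the signs can be chosen one at a time. For a universal variable, choose $s_j$ with $s_ju\ge0$, where $u$ is the input at that query. For an existential variable, follow a winning strategy for the formula. The resulting assignment satisfies all clauses.

On $f_s$, the counter advances through all the universal tests during the first round. In each later round it advances through at least one clause, until it reaches $M$, where it stays. When the address next equals $4HJ$, the output $L+4HJ+M$ leaves $Y$.

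*Proof of (b).* Take $f\in FSS(\Gamma,1/16)$ and use only inputs $\pm1$. On the update and copy regions,

$$|f-f^o|\le1/16+(\Gamma+7)\mu=1/8.$$

We verify inductively that the intended motion takes place, and that at each query $y_t=L+h_j+c$ and $y_{t-1}=h_j+c'$, with $c,c'$ within $1/4$ of the last value of $\psi$ (initially $0$). Such a query is within $2H$ of a sample with value $-L$. Its answer thus has $|v|\le1/16+2\Gamma H\le L/4$. The next regressor lies in the update region, and the one after it in the copy region. These two steps add errors of at most $1/8$ each, which completes the induction.

Two queries at the same gap are at most $2M+5$ apart, so their answers differ by at most $H/4$. Let $s_j$ be the sign of the first answer at gap $j$, with $s_j=1$ if that answer is zero. At every visit to this gap,

$$a_s(v)>0\ \Longrightarrow\ s=s_j. \tag{7}$$

Since the formula is false, the universal player has a winning strategy. At the first query of each universal variable, the controller applies the move of this strategy against the existential signs observed so far. At later queries of that variable it applies $-s_j$. At all other times it applies $1$.

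Some test $i^*$ then has zero gate along the whole trajectory. If $s_j$ differs from the strategy's move for a universal variable $j$, the test of that variable has this property, by (7). Otherwise $s$ is a play of the winning strategy and falsifies a clause. The test of that clause has the property, again by (7).

Suppose $c\le i^*+1/4$ at an update. Then $\sigma(c)\le i^*$, and the second term of $\psi$ can be positive only if $\sigma(c)$ is an integer smaller than $i^*$. By induction, all values of $\psi$ are at most $i^*\le M-1$. All outputs therefore stay in $Y$, which proves (b).

*Conclusion.* Part ii) follows from (a) and (b) with $\Gamma=8K$ and $\varepsilon=1/(16K)$.

For part i), take $\varepsilon=1/32$ and the false formula $\exists s_1:(s_1=1)\wedge(s_1=-1)$. Then $M=2$ and $H=36\Gamma$. Add finitely many exact samples of $f^o$ outside the gap, so that every point of $S$ is within $2H$ of a sample. Property (b) is preserved, and $r\le\varepsilon+16H\le20000\,\Gamma\varepsilon$.

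Both functions $f_s$ remain feasible. The bounds thus allow the answer $H/2$ at the first query and $-H/2$ at the second, whatever the inputs. The counter reaches $2$ and the output leaves $Y$. Hence $(8,\varepsilon)$ is not certified. ■

## 6. CONCLUSIONS

When the state is measured, the optimal bounds retain what the data say about safe control, up to universal factors in the priors. Time invariance of the plant and unlimited learning are together worth at most $3+2\sqrt2$ in the Lipschitz bound and $1+\sqrt2$ in the noise bound. The first constant is sharp over all dimensions and priors. Under the hypotheses of Theorem 4, a design with essentially this guarantee is computed in polynomial time.

For the lagged regressions of Theorem 5, a comparable statement holds when the width of the bounds is of the order of the noise. With large gaps in the data, the bounds can be arbitrarily conservative, and no polynomial-time test recovers a constant factor unless P = PSPACE.

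The results concern deterministic controllers and constraints imposed at all times. They do not limit the benefit of learning for asymptotic performance. The best constant in each fixed dimension, and the need for the factor $n^{1/p}$ in Theorem 5, remain open.
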